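# Time warping and the smallest dimension of a functional envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth reparametrization of the time axis leaves the sufficient predictors of a functional regression unchanged, but it changes the functional envelope. We ask how small the envelope can be made in this way. Consider first a single index function with $m$ zeros, all simple and interior. Under mild smoothness and nondegeneracy conditions on the covariance, an arbitrarily small warp makes the envelope exactly finite-dimensional. For a class of totally positive covariances that includes the squared exponential, half-integer Matérn and Ornstein–Uhlenbeck families, some warp places the index in the span of the first $m+1$ principal components, and none places it in the span of the first $m$. For the squared exponential covariance, $m+1$ is also the exact worst case of the smallest envelope dimension. Two indices behave in the opposite way: for almost every second index, under any infinite-dimensional Gaussian law, no warp gives a finite-dimensional envelope. All results concern population quantities.

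*Keywords:* Envelope model, functional data, sufficient dimension reduction, time warping, total positivity.

## 1. Introduction

Envelopes originate in the work of Cook, Li and Chiaromonte [3, 4], and they are the population target of partial least squares [2]. Zhang, Wang and Wu [16] carried the idea over to a functional predictor $X\in L^2(\mathcal T)$ with covariance operator $\Sigma$. Their functional envelope is the smallest reducing subspace of $\Sigma$ containing the central subspace, and they recover it from a Krylov sequence that stops after finitely many steps. This requires the envelope dimension $u$ to be finite. Later work either imposes such finiteness [13], or notes that it can fail even for one index and approximates the envelope on a growing basis [15]. The theory of functional partial least squares [7] also proceeds by approximation.

These constructions depend on the clock, that is, on how $\mathcal T$ is parametrized. The wheat spectra analyzed in [16] are indexed by wavelength, from 1100 to 2500 nm. They could equally be indexed by wavenumber. The regression would be the same, but the inner product would acquire a weight varying by a factor of about five, and $\Sigma$ would have different eigenfunctions.

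The goal of this paper is to find out whether some clock makes $u$ finite, and how small $u$ can then be. For index functions with finitely many simple interior zeros, and under the conditions on $\Sigma$ in Section 2.2, we obtain the following answers.

* With one index, clocks giving a finite envelope are dense (Theorem 1).
* With one index and a totally positive covariance, the least number of leading principal components that is sufficient in some clock equals one plus the number of zeros of the index function (Theorem 2). Under extended total positivity, allowing arbitrary components does not improve the worst case (Theorem 3).
* With two or more indices, there is almost never a clock giving a finite envelope (Theorem 4).

The closest statistical work is on the scaled envelopes of Cook and Su [5, 6]. They assume that some diagonal rescaling of a random vector has a small envelope, and they estimate the scales. In $\mathbb R^p$ with $d$ indices there are $p-1$ scales and $d(p-u)$ envelope constraints, which suggests that $d=1$ is special. This count does not decide whether positive scales exist, and Proposition 3 shows that they need not. Weighted $L^2$ metrics for curves have been optimized for other purposes in [1]. We know of no earlier existence theorem for a finite functional envelope of a prescribed regression.

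Theorem 2 is a converse to the oscillation theorem of Kellogg, Gantmacher and Krein [8, 11, 12]. Tabachnikov [14] proved a different converse, in which a function is reparametrized to become orthogonal to a fixed Chebyshev system. That imposes finitely many constraints. Here the eigenfunctions move with the clock, and infinitely many coefficients must vanish. The case $u=1$ is the elementary reconstruction of a mass density from one vibration mode; see [9].

As a motivating example, let $\Sigma(s,t)=e^{-|s-t|}$ on $[0,1]$, and let $Y$ depend on the area $\int X(t)\,dt$. Every eigenfunction satisfies $\phi'(0)=\phi(0)$ and the constant function does not, so $u=\infty$. Now run the clock at speed $1/(2-e^{-t}-e^{t-1})$, whose largest and smallest values are within a factor of 1.25. By Proposition 1, $u=1$. No such formula is available for a general index function that changes sign.

## 2. Functional envelope under a change of clock

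### 2.1. Definition and basic properties

Let $\mathcal T=[a,b]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\mathcal T)$, and use $\Sigma$ for both the covariance kernel and its operator. As in [16], the central subspace $\mathcal S_{Y|X}=\mathrm{span}(\beta_1,\dots,\beta_d)$ is assumed to exist, so that
$$Y\perp\!\!\!\perp X\mid\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle .$$

Let $\tau$ be a $C^1$ diffeomorphism of $\mathcal T$ onto an interval, let $w=|\tau'|$, and let $W$ be multiplication by $w$. Composition with $\tau$ identifies the $L^2$ space of the warped curve $X\circ\tau^{-1}$ with $L^2$ under the inner product $\langle f,g\rangle_w=\int fgw$. The covariance operator becomes $\Sigma W$, which is self-adjoint for this inner product. Since $\langle\beta,X\rangle=\langle\beta/w,X\rangle_w$, the central subspace becomes $W^{-1}\mathcal S_{Y|X}$.

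**Definition 1.** *A clock is a positive continuous function $w$ on $\mathcal T$. The set $\mathcal W$ of clocks carries the uniform norm. The envelope $\mathcal E_w$ is the smallest closed $\Sigma W$-invariant subspace containing $W^{-1}\mathcal S_{Y|X}$, and $u(w)=\dim\mathcal E_w$.*

The envelope of [16] corresponds to $w\equiv1$. Constant factors in $w$ are irrelevant, so $\tau$ may always be taken to map $\mathcal T$ onto itself. Rescaling the amplitude from $X(t)$ to $w(t)^{1/2}X(t)$ is unitarily equivalent to using the clock $w$. Our results therefore cover amplitude rescaling as well.

Let $\theta_1(w)\ge\theta_2(w)\ge\cdots$ be the eigenvalues of $\Sigma W$, let $\phi_1^w,\phi_2^w,\dots$ be the eigenfunctions, and put $\mathcal V_k(w)=\mathrm{span}(\phi_1^w,\dots,\phi_k^w)$.

**Proposition 1.** *Let $\Sigma$ be injective. Then $u(w)<\infty$ if and only if the Krylov spaces $\sum_{j<k}(\Sigma W)^j\Sigma\mathcal S_{Y|X}$ are eventually constant in $k$. In that case, each $\gamma\in\mathcal S_{Y|X}$ satisfies*
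$$\gamma/w=\Sigma\,p(W\Sigma)\gamma \tag{1}$$
*for some polynomial $p$. If $\mathcal S_{Y|X}=\mathrm{span}(\beta)$, then $u(w)=1$ if and only if $\beta/w$ is proportional to $\Sigma\beta$.*

Under the linearity and coverage conditions, these are the Krylov spaces of [16, Theorem 1]. Neither condition is needed below.

**Definition 2.** *A function $\beta$ is regular with $m$ zeros if $\beta=\pi e$, where $e$ is continuous and nowhere zero on $\mathcal T$, and $\pi(t)=\prod_{j=1}^m(t-t_j)$ with $a<t_1<\dots<t_m<b$.*

The regular members of $C^1=C^1(\mathcal T)$ form an open dense subset of it. If $\beta$ is regular and $h\in C^1$ vanishes at $t_1,\dots,t_m$, then $h/\beta$ extends continuously to $\mathcal T$. The mean value theorem gives
$$\|h/\beta\|_\infty\le C_\beta\|h\|_{C^1}. \tag{2}$$
Ratios of this kind always denote their continuous extensions.

### 2.2. Conditions on the covariance

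Write $\Delta(t)=\prod_{i<j}(t_j-t_i)$ for $t\in\mathcal T^k$.

**C1.** The kernel $\Sigma$ is continuous. The operator $\Sigma$ is injective and maps $L^2$ compactly into $C^1$.

**C2.** For each $f\in C^1$ there are $h_n\in\mathrm{ran}\,\Sigma$ with $h_n\to f$ uniformly on $\mathcal T$ and $h_n'\to f'$ locally uniformly on $(a,b)$.

**C3.** The minors $\det\{\Sigma(s_i,t_j)\}$ are nonnegative for all strictly increasing tuples $s,t$ of equal length, and positive when $s=t$. In addition, one of the following holds:

(i) $\Sigma$ is positive and $C^2$, and $\partial_s\partial_t\log\Sigma>0$ on $\mathcal T^2$;

(ii) $\Sigma(s,t)=\rho(s)\rho(t)e^{-|\kappa(s)-\kappa(t)|}$, where $\rho,\kappa\in C^1$, $\rho>0$ and $\kappa'>0$.

**C4.** For every $k$, $\det\{\Sigma(s_i,t_j)\}_{i,j\le k}=\Delta(s)\Delta(t)G_k(s,t)$, where $G_k$ is positive and $C^\infty$ on $\mathcal T^{2k}$.

Condition C4 is extended total positivity [10], and it implies C3(i). The kernels in C3(ii) are Markov covariances. They include the Ornstein–Uhlenbeck process, Brownian motion when $a>0$, and the Brownian bridge when $0<a<b<1$.

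**Proposition 2.** *Conditions C1 and C2 hold for every nonzero $C^2$ stationary covariance that has a spectral density. Conditions C1–C3 hold for the kernels in C3(ii) and for the Matérn covariances of smoothness $3/2,5/2,\dots$. Conditions C1–C4 hold for the squared exponential covariance.*

## 3. The smallest envelope

### 3.1. One index and a general covariance

For a regular $\beta$, define
$$\mathcal A(\beta)=\{w\in\mathcal W:\ \beta/w\in\mathrm{ran}\,\Sigma\}.$$
By (1), a clock with a finite envelope must lie in $\mathcal A(\beta)$. Up to an arbitrarily small adjustment of the clock, this is the only obstruction.

**Theorem 1.** *Assume C1, and let $\mathcal S_{Y|X}=\mathrm{span}(\beta)$ with $\beta$ regular.*

*(a) The clocks with $u(w)<\infty$ form a dense subset of $\mathcal A(\beta)$. In particular, one exists if and only if $\mathcal A(\beta)\neq\emptyset$.*

*(b) Under C2, they are dense in $\mathcal W$.*

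*(c) Suppose that $\Sigma$ is $C^2$ and $w_0\in\mathcal A(\beta)$. There is a constant $C$ such that, for every large $k$, some clock $w$ satisfies*
$$\mathcal E_w\subseteq\mathcal V_k(w),\qquad \|w-w_0\|_\infty\le C\,\theta_{k+1}(1)^{1/2}.$$

No spacing of the eigenvalues is assumed. The reduction is exact, since the sufficient predictor $\langle\beta,X\rangle$ is the same random variable in every clock.

### 3.2. One index and a totally positive covariance

We use the following classical result; see [11], [8, Chapter IV] and [12]. It is obtained by applying Kellogg's theorem to $w(s)^{1/2}\Sigma(s,t)w(t)^{1/2}$.

**Lemma 1.** *Under C3, for every clock $w$, the eigenvalues $\theta_k(w)$ are positive and simple. A nonzero member of $\mathcal V_k(w)$ has at most $k-1$ zeros in $(a,b)$, and $\phi_k^w$ has exactly $k-1$.*

Thus an index function with $m$ zeros needs at least $m+1$ leading principal components in every clock. Our main result is that this bound is always attained.

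**Theorem 2.** *Assume C1 and C3, and let $\mathcal S_{Y|X}=\mathrm{span}(\beta)$, where $\beta$ is regular with $m$ zeros. Then*
$$\min\{k:\ \mathcal E_w\subseteq\mathcal V_k(w)\text{ for some clock }w\}=m+1 .$$
*In particular, $\min_w u(w)\le m+1$.*

An envelope may skip principal components, so for a particular $\beta$ its dimension can be smaller. The next theorem shows that skipping does not help in the worst case.

**Theorem 3.** *Assume C1 and C4. For each $m\ge0$ there is a smooth regular $\beta^*$ with $m$ zeros that has the following property. If $\mathcal S_{Y|X}=\mathrm{span}(\beta)$ and $\|\beta-\beta^*\|$ is small enough, then $\mathcal V_{m+1}(w)\subseteq\mathcal E_w$ for every clock $w$. Hence*
$$\max_{\beta\text{ regular with }m\text{ zeros}}\ \ \min_{w\in\mathcal W}u(w)=m+1 .$$

**Remark 1.** (Connections to principal components and partial least squares) In the clock of Theorem 2, the first $m+1$ principal component scores are sufficient for $Y$, whatever the link function. In a functional linear model, population partial least squares is then exact after at most $m+1$ steps. Neither statement depends on how fast the eigenvalues decay.

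**Remark 2.** (Envelope models with an unknown clock) Suppose one assumes that a regular index lies in $\mathcal V_k(w)$ for an unspecified clock. Under C1 and C3, this says exactly that $\beta$ has fewer than $k$ zeros. It imposes no further relation between $\beta$ and $\Sigma$. The clock in Theorem 2 depends on $\beta$, and we claim neither that it is unique nor that it is easier to estimate than $\beta$.

### 3.3. Two or more indices

Call a subset of $L^2$ *thin* if it is covered by countably many Lipschitz images of bounded subsets of Euclidean spaces. A thin set is null for every Gaussian law whose covariance has infinite rank, however smooth the sample paths are.

**Theorem 4.** *Assume C1 and let $\beta$ be regular.*

*(a) For $\mathcal S_{Y|X}=\mathrm{span}(\beta)$, the set $\{\log w:u(w)<\infty\}$ is thin.*

*(b) There is a thin set $\mathcal N\subset L^2$, depending only on $\Sigma$ and $\beta$, with the following property. If $\mathcal S_{Y|X}$ contains $\beta$ and some $\gamma\notin\mathcal N$, then $u(w)=\infty$ for every clock $w$.*

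With one index and under C2, the clocks for which the Krylov sequence stops are therefore dense but negligible. With two indices, the existence of even one such clock is a strong restriction on the regression.

**Remark 3.** (An explicit pair) Let $\Sigma(s,t)=e^{-(s-t)^2/2}$, $\beta_1=1$ and $\beta_2=2+\cos t$. By Theorem 2, each index alone has $u=1$ in a suitable clock. Together they have $u=\infty$ in every clock. Otherwise (1) would give
$$\beta_i/w=e^{-t^2/2}L_i(t),\qquad L_i(t)=\int_a^b e^{st}F_i(s)\,ds,\qquad F_i\in L^2 .$$
Then $L_2=(2+\cos t)L_1$ on $\mathbb C$. Since $L_2$ is bounded on the imaginary axis, $|L_1(iy)|\le Ce^{-|y|}$. So $F_1$, extended by zero, agrees almost everywhere with a real-analytic function on $\mathbb R$. It therefore vanishes, which is impossible.

### 3.4. Curves observed on a grid

For $X\in\mathbb R^p$, a clock is a positive diagonal matrix $W$, and $\mathcal E_w$ corresponds to the envelope of the rescaled predictor $W^{1/2}X$ considered in [6].

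**Proposition 3.** *Let all minors of the $p\times p$ covariance matrix $\Sigma$ be positive.*

*(a) If $\beta$ has no zero entry and has $m$ sign changes, then $W^{-1}\beta\in\mathcal V_{m+1}(w)$ for some positive diagonal $W$.*

*(b) Suppose that all minors of the covariance matrix of $(X_1,\dots,X_p,Y)$ are positive, and let $\beta=\Sigma^{-1}\mathrm{cov}(X,Y)$. Then the envelope of $\mathrm{span}(\beta)$ is $\mathbb R^p$ for every $W$.*

The bound in (a) does not depend on $p$. Part (b) gives an open set of single-response linear regressions for which no rescaling produces any reduction.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Proposition 1.** The Krylov spaces increase and lie in $\mathcal E_w$, so they stabilize if $u(w)<\infty$. If they stabilize at $\mathcal K$, then $\mathcal K+W^{-1}\mathcal S_{Y|X}$ is finite-dimensional and invariant.

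On a finite-dimensional $\mathcal E_w$, the injective operator $\Sigma W$ has an inverse of the form $p(\Sigma W)$. Hence $\gamma/w=p(\Sigma W)\Sigma\gamma$, which is (1). Finally, $u(w)=1$ means that $\beta/w$ is an eigenfunction, and $\Sigma W(\beta/w)=\Sigma\beta\ne0$. □

**Proof of Proposition 2.** Condition C2 makes the range of $\Sigma$ dense in $L^2$, so it implies injectivity. For a $C^2$ kernel, compactness into $C^1$ follows from the Arzelà–Ascoli theorem.

Let such a kernel be stationary with spectral density $f$, and let $D\in(C^1)^*$ annihilate $\mathrm{ran}\,\Sigma$. Applying $D$ in both arguments of the kernel gives $\int|D(e^{i\xi\cdot})|^2f(\xi)\,d\xi=0$. The entire function $\xi\mapsto D(e^{i\xi\cdot})$ thus vanishes identically. So $D$ annihilates the polynomials and is zero. The range is therefore dense in $C^1$.

For $\Sigma=e^{-|s-t|}$, the equation $h=\Sigma f$ is equivalent to
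$$h-h''=2f,\qquad h'(a)=h(a),\qquad h'(b)=-h(b). \tag{3}$$
This gives compactness into $C^1$. It also gives C2, because the boundary conditions can be met by uniformly small changes near $a$ and $b$. Both properties survive multiplication by $\rho$ and composition with $\kappa$.

The kernel $e^{-|s-t|}$ is totally positive, and total positivity is preserved by convolution [10]. The half-integer Matérn kernels are, up to scaling, its convolution powers. Their principal minors are positive because their spectral densities are positive. For smoothness at least $3/2$, they are $C^2$ and have the form $\int k_1(s-y)k_2(t-y)\,dy$ with $k_1,k_2$ positive and log-concave. Then $\partial_s\partial_t\log\Sigma$ is the covariance of $(\log k_1)'(s-y)$ and $(\log k_2)'(t-y)$ under the density in $y$ proportional to the integrand. Both functions are nondecreasing and nonconstant in $y$, so this covariance is positive.

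Finally, C4 for the squared exponential kernel follows from the extended total positivity of $e^{st}$ [10]. □

**Proof of Theorem 1.** Fix $w_0\in\mathcal A(\beta)$ and write $h_0=\beta/w_0=\Sigma f_0$. For $0<\eta<\min w_0/2$, let $\mathcal C$ be the closed ball of radius $\eta$ about $w_0$ in $C(\mathcal T)$. We find a clock in $\mathcal C$ with a finite envelope. Constants below are uniform over $w\in\mathcal C$.

*Step 1: a spectral cut-off that is uniform in the clock.* Put
$$\omega(\epsilon)=\sup\{\|\Sigma r\|_{C^1}:\ \|r\|\le1,\ \langle r,\Sigma r\rangle\le\epsilon\}.$$
A bounded sequence with $\langle r_n,\Sigma r_n\rangle\to0$ tends weakly to zero, by injectivity. Compactness then gives $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to zero on $[0,\epsilon/2]$ and equal to one on $[\epsilon,\infty)$. Define
$$A_w=W^{1/2}\Sigma W^{1/2},\qquad R_w=\Sigma W^{1/2}\psi(A_w)W^{-1/2}.$$
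The range of $R_w$ lies in the span of the finitely many $\phi_j^w$ with $\theta_j(w)>\epsilon/2$. Moreover, $(\Sigma-R_w)f=\Sigma r$ with $r=W^{1/2}(1-\psi)(A_w)W^{-1/2}f$. Here $\|r\|\le C\|f\|$ and $\langle r,\Sigma r\rangle\le C\epsilon\|f\|^2$. Hence
$$\|\Sigma-R_w\|_{L^2\to C^1}\le C\omega(\epsilon). \tag{4}$$

*Step 2: restoring the zeros.* Let $Eh=(h(t_1),\dots,h(t_m))$. Choose a finite-dimensional $\mathcal F\subset L^2$ that $E\Sigma$ maps bijectively onto $E\Sigma L^2$. The operator $ER_w$ also takes its values in $E\Sigma L^2$. By (4), for small $\epsilon$ its restriction to $\mathcal F$ has a uniformly bounded inverse.

Since $E\Sigma f_0=0$, there is a unique $f_w\in\mathcal F$ with $ER_w(f_0+f_w)=0$, and $\|f_w\|\le C\omega(\epsilon)$. Put $h_w=R_w(f_0+f_w)$. By (2) and (4),
$$\|h_w/\beta-1/w_0\|_\infty\le C\omega(\epsilon). \tag{5}$$

*Step 3: a fixed point.* For small $\epsilon$, (5) shows that $T(w)=(h_w/\beta)^{-1}$ maps $\mathcal C$ into itself. The map is continuous because $w\mapsto\psi(A_w)$ is norm continuous. The functions $h_w$ lie in the image under $\Sigma$ of a bounded set, so $T(\mathcal C)$ is relatively compact by C1 and (2).

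Schauder's theorem gives $w\in\mathcal C$ with $\beta/w=h_w$. This is a finite sum of eigenfunctions of $\Sigma W$, so $u(w)<\infty$. Together with (1), this proves (a).

For (b), it suffices to show that $\mathcal A(\beta)$ is dense. Given any clock $w_0$, approximate $e/w_0$ uniformly by a polynomial $q$ with no zero on $\mathcal T$. Take $h_n\to\pi q$ as in C2. Since $Eh_n\to0$, subtracting members of $\Sigma\mathcal F$ that tend to zero arranges $Eh_n=0$. Then $h_n/\pi\to q$ uniformly. So $\beta/h_n$ lies in $\mathcal A(\beta)$ for large $n$ and tends to $e/q$.

For (c), $X$ is mean-square differentiable, and the Cauchy–Schwarz inequality gives
$$|(\Sigma r)(t)|^2\le\Sigma(t,t)\langle r,\Sigma r\rangle,\qquad |(\Sigma r)'(t)|^2\le\partial_s\partial_t\Sigma(t,t)\langle r,\Sigma r\rangle. \tag{6}$$
Thus $\omega(\epsilon)\le C\epsilon^{1/2}$. Fix $\eta$ and take $\epsilon=2(\|w_0\|_\infty+\eta)\theta_{k+1}(1)$. Then $\theta_{k+1}(w)\le\epsilon/2$ throughout $\mathcal C$, so the fixed point has $\beta/w\in\mathcal V_k(w)$. The bound follows from (5). □

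For the next proofs, set $\Psi_k(x_1,\dots,x_k)=\det\{\phi_i^w(x_j)\}_{i,j\le k}$. By Lemma 1, we may take $\Psi_k$ to be positive on strictly increasing interior tuples. The Cauchy–Binet formula for integrals gives
$$\theta_1(w)\cdots\theta_k(w)\,\Psi_k(x)=\int_{s_1<\dots<s_k}\det\{\Sigma(x_i,s_j)\}\,\Psi_k(s)\prod_jw(s_j)\,ds. \tag{7}$$
Also by Lemma 1, the members of $\mathcal V_{m+1}(w)$ that vanish at $t_1,\dots,t_m$ are the multiples of $\Psi_{m+1}(t_1,\dots,t_m,\cdot)$. This function has the sign of $\pi$ on $(a,b)$. We call the $m+1$ components of $(a,b)\setminus\{t_1,\dots,t_m\}$ the nodal intervals.

**Lemma 2.** *Assume C3(i) or $\Sigma=e^{-|s-t|}$. Let $m\ge1$ and $c_0>0$. There is $c>0$, independent of the clock, with the following property. If $h\in\mathcal V_{m+1}(w)$ vanishes at $t_1,\dots,t_m$ and $\sup|h|>c_0$ on each nodal interval, then $|h|\ge c|\pi|$ on $\mathcal T$.*

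**Proof.** *Case C3(i).* For $x<x'$ and $s<s'$, the corresponding $2\times2$ minor of $\Sigma$ equals
$$\Sigma(x,s')\Sigma(x',s)\Big\{\exp\Big(\int_x^{x'}\!\!\int_s^{s'}\partial_1\partial_2\log\Sigma\Big)-1\Big\}.$$
This lies between two positive constant multiples of $(x'-x)(s'-s)$. By (7), a multiple $f_j\in\mathcal V_2(w)$ of $\Psi_2(t_j,\cdot)$ therefore satisfies $c\le f_j(t)/(t-t_j)\le C$, uniformly in $w$.

Pick $x_0<\dots<x_m$, one in each nodal interval, with $|h(x_i)|\ge c_0$. Let $s$ lie in a nodal interval. Choose $j$ with $s\in(x_{j-1},x_j)$ if there is one, and $j=1$ otherwise. Put $\alpha=h(s)/f_j(s)$ and $H=h-\alpha f_j\in\mathcal V_{m+1}(w)$.

Suppose $|\alpha|\|f_j\|_\infty<c_0$. Then $H$ alternates strictly in sign at $x_0,\dots,x_m$. It has a zero in each $(x_{i-1},x_i)$ with $i\ne j$, and it also vanishes at $t_j$ and $s$. These are $m+1$ distinct zeros, contradicting Lemma 1. Hence $|h(s)|\ge c_0|f_j(s)|/\|f_j\|_\infty\ge c|\pi(s)|$.

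*Case $\Sigma=e^{-|s-t|}$.* Write $h=\Sigma f$ with $f=wg$ and $g\in\mathcal V_{m+1}(w)$. Let $x_i$ maximize $|h|$ on the closure of the $i$th nodal interval, for $i=0,\dots,m$. By the boundary conditions in (3), $x_i$ is an interior point. So $2fh=h^2-hh''>0$ at $x_i$. By Lemma 1, $f$ has exactly one zero in each $(x_{j-1},x_j)$ and no other zero in $(a,b)$.

Fix $j$ and suppose, without loss of generality, that $h(x_j)>0$. Put
$$H=h-\alpha\sinh(t-t_j),\qquad \alpha=c_0/\{2\sinh(b-a)\}.$$
Then $H(x_{j-1})<0=H(t_j)<H(x_j)$ and $H-H''=2f$.

Suppose $H$ has a negative minimum on $[t_j,x_j]$, at $s$. Then $f(s)<0$, and so $f<0$ on $[x_{j-1},s]$. But $H$ has a nonnegative interior maximum on that interval, where $H-H''\ge0$. This is a contradiction, so $H\ge0$ on $[t_j,x_j]$. Symmetrically, $H\le0$ on $[x_{j-1},t_j]$. Thus $|h(t)|\ge\alpha|t-t_j|$ on $[x_{j-1},x_j]$.

On $[a,x_0]$, choose the sign so that $h,f\ge0$. The function $e^t(h'-h)$ vanishes at $a$ and has derivative $-2e^tf\le0$. Hence $h'\le h$, and $h\ge c_0e^{-(b-a)}$ on this interval. The interval $[x_m,b]$ is treated in the same way. □

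**Proof of Theorem 2.** The function $\beta/w$ has $m$ interior zeros, so the lower bound follows from Lemma 1.

If $m=0$, take $w=\beta/\Sigma\beta$, which is a clock because the kernel is positive. Then $\beta/w$ is an eigenfunction without zeros, hence the first one. Now let $m\ge1$ and $k=m+1$.

Under C3(ii) we may assume that $\Sigma=e^{-|s-t|}$. Indeed, write $X=\rho\cdot(Z\circ\kappa)$. The pair $(\beta,w)$ for $X$ corresponds to the pair $(\rho\beta/\kappa',\,\rho^2w/\kappa')\circ\kappa^{-1}$ for $Z$. This correspondence preserves the index, the principal component scores, regularity and $m$.

For bounded $v\ge0$, let $\theta_k(v)$ be the $k$th eigenvalue of $\Sigma^{1/2}V\Sigma^{1/2}$, where $V$ is multiplication by $v$. This agrees with the earlier notation, and it is monotone and homogeneous in $v$. It is positive whenever $v$ is bounded away from zero on an interval, because the principal minors of $\Sigma$ are positive.

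For a clock $w$, let $h_w$ be the unique member of $\mathcal V_k(w)$ that vanishes at $t_1,\dots,t_m$ and has $\beta h_w\ge0$ and $\|h_w\|_\infty=1$. Write $h_w=\Sigma Wg_w$ with $g_w\in\mathcal V_k(w)$. Then $\|g_w\|_w\le\|h_w\|_w/\theta_k(w)$. Put $\sigma^2=\max_t\Sigma(t,t)$. The first inequality in (6), which holds for every continuous covariance, gives
$$1\le\sigma^2\langle g_w,h_w\rangle_w\le\frac{\sigma^2}{\theta_k(w)}\int h_w^2\,w. \tag{8}$$

*Step 1: a truncated fixed point.* Fix $M>\|\beta\|_\infty$. For clocks with $|\beta|\le w\le M$ we have $\theta_k(w)\ge\theta_k(|\beta|)>0$, so $Wg_w$ is bounded in $L^2$. By C1 and (2), the nonnegative functions $h_w/\beta$ lie in a compact subset of $C(\mathcal T)$. Let $1/c_M$ be an upper bound for them, with $0<c_M\le M$. Define
$$\mathcal C=\{w\in C(\mathcal T):\max(|\beta|,c_M)\le w\le M\},\qquad T(w)=\frac1{\max(h_w/\beta,\,1/M)}.$$

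Since $|h_w|\le1$, the map $T$ sends the closed convex set $\mathcal C$ into a compact subset of itself. It is continuous because the eigenvalues are simple: up to sign, each normalized $\phi_i^w$ depends continuously on $w$ in $L^2$, and hence in $C^1$. Schauder's theorem gives a clock with
$$w=\min(M,\beta/h),\qquad h=h_w .$$

*Step 2: bounds independent of $M$.* At the fixed point, $w|h|\le|\beta|$. By (8),
$$\theta_k(w)\le\sigma^2\int|\beta| .$$
Fix a nondegenerate closed interval $I_i$ inside each nodal interval, and put $B_i=\max_{I_i}|h|$. On $I_i$ we have $w\ge\min(M,\min_{I_i}|\beta|/B_i)$. Monotonicity of $\theta_k$ yields
$$\min\Big(M,\ \frac{\min_{I_i}|\beta|}{B_i}\Big)\,\theta_k(\mathbf 1_{I_i})\le\sigma^2\int|\beta| .$$
For all large $M$, therefore, every $B_i$ exceeds a positive constant independent of $M$.

Lemma 2 now gives $h/\beta\ge c$, again with $c$ independent of $M$. If also $M>1/c$, the truncation is inactive, and $\beta/w=h\in\mathcal V_{m+1}(w)$. □

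**Proof of Theorem 3.** Fix a clock $w$ and $k\le m+1$. Let $\zeta=(\zeta_1,\dots,\zeta_{k-1})$ be the interior zeros of $\phi_k^w$. By Lemma 1, $\phi_k^w$ is proportional to $\Psi_k(\zeta,\cdot)$. By (7) and C4, it is therefore proportional to
$$f(t)=\pi_\zeta(t)q(t),\qquad \pi_\zeta(t)=\prod_{i<k}(t-\zeta_i),\qquad q(t)=\int G_k\{(\zeta,t),s\}\,d\nu(s),$$
for a probability measure $\nu$. Uniformly in $w$ and $k$, we have $q\ge c$, and the derivatives of $q$ up to order $m+1$ are bounded.

Let $x_i=b-i\epsilon$ for $i=1,\dots,m+1$. Let $Lf=\sum_i\ell_if(x_i)$ be the value at $b+\epsilon$ of the polynomial interpolating $f$ at these nodes. The weights $\ell_i=\prod_{l\ne i}(l+1)/(l-i)$ do not depend on $\epsilon$, and they have sign $(-1)^{i-1}$.

Let $\tilde q$ be the Taylor polynomial of $q$ at $b$ of degree $m$. The Taylor and interpolation remainder formulas give, uniformly,
$$Lf=L(\pi_\zeta\tilde q)+O(\epsilon^{m+1})=\pi_\zeta(b+\epsilon)\,\tilde q(b+\epsilon)+O(\epsilon^{m+1}).$$
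Since every $\zeta_i<b$, we have $\pi_\zeta(b+\epsilon)\ge\epsilon^m$ for $\epsilon\le1$. We can therefore fix $\epsilon$ such that $Lf\ge c\epsilon^m/2$ for all $w$ and all $k\le m+1$.

Let $\pi$ have its $m$ zeros at the midpoints between consecutive nodes. For $\eta<\epsilon/2$, let $K_\eta$ be a smooth probability density supported on $[-\eta,\eta]$. Put
$$\beta^*(t)=\sum_i\ell_iK_\eta(t-x_i)+\eta\,\pi(t).$$
Then $\beta^*/\pi$ is smooth and at least $\eta$, so $\beta^*$ is regular with $m$ zeros.

The functions $f$ are uniformly bounded in $C^1$. Hence, if $\eta$ and $\|\beta-\beta^*\|$ are small, then $\langle\beta,f\rangle>0$ for all of them. This says that $\langle\beta/w,\phi_k^w\rangle_w\ne0$. Since $\theta_k(w)$ is simple and $\mathcal E_w$ reduces $\Sigma W$, it follows that $\phi_k^w\in\mathcal E_w$. The displayed equality now follows from Theorem 2. □

**Proof of Theorem 4.** We use a reduction of Lyapunov–Schmidt type. For $n\in\mathbb N$, let $\mathcal Z_n$ be the set of tuples $(w,\gamma,p_1,p_2)$ such that:

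* $w$ is a clock with $1/n\le w\le n$, and $\|\gamma\|\le n$;
* $p_1,p_2$ are polynomials whose degrees and coefficients are bounded by $n$;
* with $F_1=p_1(W\Sigma)\beta$ and $F_2=p_2(W\Sigma)\gamma$,
$$\beta/w=\Sigma F_1,\qquad \gamma/w=\Sigma F_2. \tag{9}$$

By (1), if $\beta,\gamma\in\mathcal S_{Y|X}$ and $u(w)<\infty$, then $(w,\gamma)$ comes from a tuple in some $\mathcal Z_n$.

Take two tuples in $\mathcal Z_n$, and mark the second by tildes. Put $D=\|w-\tilde w\|_\infty+\|\gamma-\tilde\gamma\|$, and let $D_p$ be the Euclidean distance between the coefficient vectors. From (2), (9) and the definition of the $F_i$,
$$D\le C_n\sum_i\|\Sigma(F_i-\tilde F_i)\|_{C^1},\qquad \sum_i\|F_i-\tilde F_i\|\le C_n(D+D_p).$$

By C1, there is a finite-rank orthogonal projection $P$ with $\|\Sigma(I-P)\|_{L^2\to C^1}\le1/(2C_n^2)$. Combining these bounds gives
$$D\le C\sum_i\|PF_i-P\tilde F_i\|+\tfrac12(D+D_p).$$
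So on $\mathcal Z_n$ the pair $(w,\gamma)$ is a Lipschitz function of the bounded finite-dimensional vector $(PF_1,PF_2,p_1,p_2)$. The same holds for $\log w$. Taking $\gamma=0$ proves (a). For (b), let $\mathcal N$ be the set of all $\gamma$ that occur in some $\mathcal Z_n$.

It remains to justify the claim that thin sets are Gaussian null. The closure of a Lipschitz image of a bounded subset of $\mathbb R^k$ is covered by $O(\epsilon^{-k})$ balls of radius $\epsilon$. Its projection on $k+1$ Karhunen–Loève coordinates is thus Lebesgue null, and those coordinates have a joint density. □

**Proof of Proposition 3.** All minors of $\Sigma W$ are positive. By the Gantmacher–Krein theorem for matrices [8, 12], its eigenvalues are simple, $\phi_k^w$ has $k-1$ strict sign changes, and the $k\times k$ minors $\Psi_k$ of $(\phi_1^w,\dots,\phi_k^w)$ share one strict sign.

(a) Normalize $\Psi=\Psi_{m+1}$ so that its values on increasing tuples sum to one. By the discrete form of (7), these values lie in $[c,1]$, with $c$ independent of $W$. Let $j_1<\dots<j_m$ be the indices with $\beta_j\beta_{j+1}<0$, and put
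$$h_i=\sum_{\delta\in\{0,1\}^m}\Psi(j_1+\delta_1,\dots,j_m+\delta_m,i).$$

Then $h\in\mathcal V_{m+1}(w)$. Every nonzero term has sign $(-1)^{\#\{l:j_l\ge i\}}$, and the term with $\delta_l=\mathbf 1(j_l\ge i)$ is nonzero. So $h$ has the sign pattern of $\pm\beta$, and $c\le|h_i|\le2^m$. The continuous map $w\mapsto(|\beta_i/h_i|)_i$ takes its values in a fixed compact box of positive vectors. Brouwer's theorem gives a fixed point, at which $W^{-1}\beta=\pm h$.

(b) Append the row $\beta^\top\Sigma$ to $\Sigma$ to form $\bar\Sigma$, and let $\bar\phi_i=\bar\Sigma W\phi_i^w/\theta_i(w)$. This vector extends $\phi_i^w$ by the entry $\beta^\top\phi_i^w$. By the Cauchy–Binet formula, the $k\times k$ minors of $(\bar\phi_1,\dots,\bar\phi_k)$ share one strict sign.

Suppose that $\beta^\top\phi_k^w=0$. Select $k$ rows on which $\phi_k^w$ alternates strictly, together with the last row. On these rows, the determinant of $(\bar\phi_k,\bar\phi_1,\dots,\bar\phi_k)$ vanishes because a column is repeated. Yet its expansion along the first column is a sum of $k$ nonzero terms of one sign. This contradiction shows that $W^{-1}\beta$ has a nonzero component on every eigenvector, so the envelope is $\mathbb R^p$. □
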